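# The Unicity Distance of Finite-Precision Compressive Cryptosystems and a Sharp Gaussian Leftover Hash Lemma

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real Gaussian sensing matrix with $n$ columns reveals only the Gram matrix of the signals it encrypts, and $n$ known plaintexts are needed to determine it. We find the threshold at which a finite-precision matrix stops behaving in this way. The key has discrete Gaussian entries of width $\sigma\ge C\sqrt{\ln n}$, and the measurements are exact. The $T\le(1-\gamma)n$ plaintexts form a matrix $X$ with i.i.d. centered sub-Gaussian integer entries, of scale at most $\exp(n^{1/3})$, that satisfy an aperiodicity condition. For fixed $\gamma>0$ and large $n$, a single transition occurs with high probability at $(2\pi e\sigma^2)^{n-T}=\det X^\top X$. If $\sigma$ is larger by any fixed factor, each ciphertext row is statistically close to a discrete Gaussian that depends only on $X^\top X$. If it is smaller by any fixed factor, an unbounded known-plaintext attacker recovers each key row exactly with high probability. The first statement is a discrete Gaussian leftover hash lemma with the optimal constant. Earlier versions needed $n\gtrsim T\ln T$.**

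***Index Terms*—Compressive cryptosystem, Finite precision, Known-plaintext attack, Unicity distance, Leftover hash lemma, Smoothing parameter.**

## I. Introduction

### A. Motivation

A compressive cryptosystem encrypts a signal $x$ as $\Phi x$, where the $m\times n$ sensing matrix $\Phi$ is the key [2]. Its secrecy theory assumes real Gaussian entries [3], whereas a device stores integers. Testa, Bianchi and Magli [1] asked how much secrecy this costs. They compare $\Phi x$ with a discrete Gaussian for one worst-case signal, assuming that the width $\sigma$ of the key entries exceeds a multiple of $\|x\|$.

Two remarks in [1] point to a larger question. One is that typical signals should be far better protected than the worst case suggests. The other, also made in [4], is that solving for a reused key takes $n$ known plaintexts. That count ignores integrality: an integer key row has finite entropy, and every measurement consumes some of it. So for how many typical signals does a key of given precision imitate a real Gaussian key, and what happens afterwards?

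### B. Our contribution

We answer this for discrete Gaussian keys with $\sigma\ge C\sqrt{\ln n}$ and $T\le(1-\gamma)n$ plaintexts from the i.i.d. model of Section II-A. Collect the plaintexts in $X\in\mathbb Z^{n\times T}$. The answer depends on the *entropy surplus*

$$S=(n-T)\ln(\sigma\sqrt{2\pi e})-\tfrac12\ln\det X^\top X. \tag{1}$$

For every fixed $\delta>0$, the following hold with high probability over $X$.

1. If $S\ge\delta n$, each ciphertext row is within total variation $e^{-c\sigma^2}+e^{-cn}$ of the ideal law (Theorem III.7).
2. If $S\le-\delta n$, that distance is almost one, and the known plaintexts determine each key row with high probability (Theorem III.8).

Let $\mathcal E$ be the mean signal energy. For $\sigma$ at most polynomial in $\mathcal E$, the known-plaintext analogue of Shannon's unicity distance [5] is therefore

$$T^*\sim\frac{n\ln\sigma}{\ln(\sigma\sqrt{\mathcal E})}.$$

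The width $\sigma\approx\|x\|$ assumed in [1] for one arbitrary signal thus imitates a real key for about $n/2$ typical signals. After that the key is determined.

### C. Relation to prior work

Cambareri et al. [4] count the expected number of Bernoulli keys consistent with one plaintext. Sharp recovery thresholds for unknowns in a fixed finite alphabet are known from the pooled data problem [10], [11], where $T$ is of order $n/\ln n$. Here the alphabet grows and $T$ may be proportional to $n$.

The closest results come from lattice cryptography. There, closeness of $X^\top\phi$ to a discrete Gaussian is called the *discrete Gaussian leftover hash lemma*. The table gives sufficient conditions for error $\epsilon$, up to constants, when the entries of $X$ have scale $s$.

| | Entries of $X$ | Dimension | Key width $\sigma$ |
|---|---|---|---|
| Agrawal et al. [6] | Gaussian | $n\gtrsim T\ln(sT)$ | $\tilde O(nT\ln(1/\epsilon))$ |
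| Aggarwal, Regev [7] | Gaussian | $n\gtrsim T\ln(sT)$ | $\tilde O(sT\sqrt{\ln(1/\epsilon)})$ |
| Kirshanova et al. [8] | Gaussian, $s\gtrsim\sqrt T$ | $n\gtrsim T\ln s$ | $\sqrt{(T+\ln n)\ln(n/\epsilon)}$ |
| This paper, $\epsilon\ge e^{-cn}$ | regular, $s\le e^{n^{1/3}}$ | $n\ge T/(1-\gamma)$ | $\sqrt{\ln(n/\epsilon)}$ and $S\ge\delta n$ |

When $n\gtrsim T\ln(sT)$, the condition on $S$ is automatic, and we remove the factor $\sqrt T$ from [8]. For $T$ proportional to $n$ the earlier results do not apply. An extension of [6] to number fields appears in [9]. Surjectivity of random integer matrices, which is a by-product here, was established by Nguyen and Wood [12].

Several ingredients are borrowed. Fourier analysis of integer linear systems is used in [13], and Lemma III.1 follows Halász's method [14]. That sumsets of dense sets contain long progressions is classical [15]. Truncating a Gaussian to improve on the smoothing parameter is an idea used for Haar-random lattices in [16]. Our lattices have no mean value formula, and the main work is to prove a substitute, Theorem III.5.

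### D. Organization

Section II fixes the model, Section III states the results, and Sections IV and V discuss them. The longer proofs are collected in the Appendix.

## II. Background

### A. Plaintext model

Let $|\theta|_*$ be the distance from $\theta$ to $\mathbb Z$, and write $\mathrm e(\theta)=e^{2\pi i\theta}$. For $s,\kappa\ge1$ put

$$d(\theta)=\min\{1,s|\theta|_*\},\qquad g(\theta)=e^{-d(\theta)^2/\kappa}.$$

The function $d$ is subadditive.

**Definition II.1.** *An integer random variable $\xi$ is $(s,\kappa)$-regular if $\mathbb E\xi=0$, $\mathbb Ee^{\xi^2/(\kappa s^2)}\le2$, and $|\mathbb E\,\mathrm e(\theta\xi)|\le g(\theta)$ for all $\theta$.*

These conditions give $s^2/(2\pi^2\kappa)\le\mathbb E\xi^2\le\kappa s^2$, the lower bound by letting $\theta\to0$.

A centered $O(s)$-sub-Gaussian law is regular, with bounded $\kappa$, if it gives mass $\Omega(1/s)$ to every integer in $[-s,s]$. This covers uniform, quantized Gaussian and discrete Gaussian amplitudes. It also covers their sparse versions, in which each entry is kept with a fixed probability. If all signals share a support of size $K$, our results apply to those coordinates with $K$ in place of $n$.

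**Standing assumptions.** Fix $\kappa\ge1$ and $\gamma\in(0,1)$. The matrix $X\in\mathbb Z^{n\times T}$ has i.i.d. $(s,\kappa)$-regular entries, and

$$1\le T\le(1-\gamma)n,\qquad 1\le s\le\exp(n^{1/3}),\qquad k:=n-T.$$

Positive constants $c,C$ may change between occurrences. They depend only on $\kappa,\gamma$ and on any parameter $\alpha,\beta,\delta$ fixed in the statement. The length $n$ exceeds a constant with the same dependence.

### B. Finite-precision Gaussian distributions

Let $\rho_r(x)=e^{-\pi\|x\|^2/r^2}$, extended to sets by summation. We often use

$$\rho_{1/r}(\mathbb Z^n)\le1+e^{-r^2}\qquad(r\ge\sqrt{\ln n}). \tag{2}$$

The rows of $\Phi$ are independent of each other and of $X$. Each has law $p(\phi)=\rho_r(\phi)/\rho_r(\mathbb Z^n)$ on $\mathbb Z^n$, with $r=\sigma\sqrt{2\pi}$.

An $N_b$-bit key is obtained by conditioning each entry on $|\phi_i|<2^{N_b-1}$. The entries are $\sigma$-sub-Gaussian, so this changes the law of an entry in total variation by at most

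$$2\exp(-4^{N_b-1}/(2\sigma^2)). \tag{3}$$

We state the theorems for $p$. Adding (3) for each entry transfers them to $N_b$-bit keys.

### C. Security model

One key encrypts all $T$ columns of $X$, so $T=1$ is one-time sensing. A key row $\phi$ produces the exact ciphertext row $y=X^\top\phi$, whose law given $X$ is denoted $P_X$. Attackers are computationally unbounded, and a known-plaintext attacker also sees $X$. Errors are stated per row. For $m$ rows they grow by at most a factor $m$.

### D. Security metrics

Let $\Gamma=X^\top X$ and $\Delta=\sqrt{\det\Gamma}$. With a real Gaussian key, $y$ would have density

$$q(y)=r^{-T}\Delta^{-1}\exp(-\pi y^\top\Gamma^{-1}y/r^2).$$

**Definition II.2.** *The ideal law $Q_\Gamma$ is the probability distribution on $\mathbb Z^T$ proportional to $q$.*

We measure the effect of finite precision by $d_{\rm TV}(P_X,Q_\Gamma)$. When it is small, the ciphertext can be simulated from $\Gamma$ alone. The $\theta$-distinguishability of two plaintexts [1], [3] is at most the total variation distance between their ciphertexts.

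Let $\Pi$ be the orthogonal projection onto $H=\ker X^\top$. Two key rows give the same ciphertext exactly when their difference lies in $L=H\cap\mathbb Z^n$. The dual lattice is $L^*=\Pi\mathbb Z^n$. The smoothing parameter $\eta_\epsilon(L)$ is the least $r$ with $\rho_{1/r}(L^*)\le1+\epsilon$ [17].

Besides Poisson summation, we use these published facts.

- **(F1)** [18] Nonempty closed sets $U,U'\subset\mathbb R/\mathbb Z$ satisfy $|U+U'|\ge\min\{1,|U|+|U'|\}$.
- **(F2)** [19] In a lattice of rank $k$, points of norm at least $\sqrt k/r$ carry at most a fraction $2^{-k}$ of the $\rho_{1/r}$-mass.
- **(F3)** [20] Let $A$ be $N\times T$, $N\ge T$, with i.i.d. centered, unit-variance, sub-Gaussian entries. Then $\Pr[\|A\|>C\sqrt N]\le e^{-cN}$ and $\Pr[s_{\min}(A)\le x(\sqrt N-\sqrt{T-1})]\le(Cx)^{N-T+1}+e^{-cN}$.
- **(F4)** [21] Let $v\in\mathbb R^n$ have independent centered sub-Gaussian entries, and let $\Pi$ be a fixed orthogonal projection. For $0<x\le1$, the variable $\|\Pi v\|^2$ deviates from its mean by more than $xn$ with probability at most $2e^{-cx^2n}$.

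The constants in (F3) and (F4) depend only on the sub-Gaussian norm.

## III. Main results

### A. Preliminaries

A short vector of $L^*$ has the form $z-Xt$, where $Xt$ is close to the integer point $z$. The chance of this at a given $t\in\mathbb R^T$ is controlled by

$$V_r(t)=\sum_{a\ge1}\rho_r(a)\prod_{j=1}^Tg(at_j).$$

In this subsection $r$ is a free parameter. The first two lemmas show that $V_r$ is rarely large.

**Lemma III.1.** *For every probability distribution $\nu$ on the positive integers and every real $N\ge1$,*

$$\int_0^1\Big(\sum_a\nu(a)g(a\theta)\Big)^Nd\theta\le\frac{C\max_a\nu(a)}{s\sqrt N}+e^{-cN}.$$

**Lemma III.2.** *For $1\le r\le e^{\sqrt n}$,*

$$\int_{[0,1)^T}V_r(t)^{T+k/2}\,dt\le\Big(\frac C{s\sqrt n}\Big)^Tr^{k/2}.$$

This estimate loses a factor $C^T$. The loss will matter only where $V_r(t)$ is a constant fraction of $r$. The next two lemmas show that such $t$ produce only harmless dual vectors.

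**Lemma III.3.** *There are $c_1,c_2>0$ and $C_1\ge1$, depending only on $\kappa,\gamma$, such that with probability at least $1-e^{-cn}$:*

1. *all singular values of $X$ lie in $[c_1s\sqrt n,\,C_1s\sqrt n]$;*
2. *$\|\Pi z\|\ge c_2\|z\|$ for every $z$ with at most $c_1n$ nonzero entries.*

Call a class in $\mathbb Z^n/X\mathbb Z^T$ *sparse* if it contains a vector with at most $c_1n$ nonzero entries.

**Lemma III.4.** *For every $\beta\in(0,1)$ there is a constant $r_0\ge2$ such that the following holds with probability at least $1-e^{-cn}$. Whenever $r\ge r_0$, $V_r(t)\ge\beta r$, $z\in\mathbb Z^n$ and $\|z-Xt\|\le\sqrt n/r$, the class of $z$ is sparse.*

Let $\mathcal A\subset L^*$ be the set of projections of sparse classes, and let $\mathcal B=L^*\setminus\mathcal A$. The set $\mathcal A$ contains $0$ and the projected unit vectors, which are short for every $X$. We show that the remaining vectors are essentially no more numerous than volume predicts. Let $v_k$ be the volume of the unit ball of $\mathbb R^k$.

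**Theorem III.5.** *For every $\delta>0$ there is a constant $r_1$ such that the following holds with probability at least $1-e^{-cn}$. The conclusions of Lemma III.3 hold, $X^\top\mathbb Z^n=\mathbb Z^T$, and for all $R\ge0$,*

$$\#\{w\in\mathcal B:\|w\|\le R\}\le e^{\delta n}\Delta_+v_kR^k,\qquad\Delta_+:=\max\{\Delta,r_1^k\}. \tag{4}$$

*In particular, for all $r>0$,*

$$\rho_{1/r}(\mathcal A)\le\rho_{1/(c_2r)}(\mathbb Z^n),\qquad\rho_{1/r}(\mathcal B)\le e^{\delta n}\Delta_+r^{-k}. \tag{5}$$

The four lemmas and the theorem are proved in items 1–5 of the Appendix. They give matching bounds on the quantity studied in [6]–[8].

**Corollary III.5.1.** *For every $\delta>0$, with probability at least $1-e^{-cn}$, all $\epsilon\in[e^{-n},1]$ satisfy*

$$\max\Big\{(\Delta/2)^{1/k},\sqrt{\tfrac1\pi\ln\tfrac k\epsilon}\Big\}\le\eta_\epsilon(L)\le\max\Big\{(1+\delta)(\Delta/\epsilon)^{1/k},\,C\sqrt{\ln\tfrac n\epsilon}\Big\}.$$

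*Proof.* Apply (5) with a sufficiently small parameter in place of $\delta$, together with (2). At the stated upper value, $\mathcal A\setminus\{0\}$ and $\mathcal B$ each have mass at most $\epsilon/2$.

Surjectivity gives $\det L=\Delta$, so Poisson summation gives $\rho_{1/r}(L^*)\ge\Delta r^{-k}$. Also, the projected unit vectors include $k$ independent vectors of norm at most one, so $\rho_{1/r}(L^*)\ge1+ke^{-\pi r^2}$. These two inequalities give the lower bound. □

### B. Below the unicity distance

From now on $r=\sigma\sqrt{2\pi}$ is the key parameter, and

$$\varepsilon=e^{-c\sigma^2}+e^{-cn}.$$

The following lemma explains the role of the surplus (1).

**Lemma III.6.** *Let $\alpha>0$ and $\sigma\ge\sqrt{\ln n}$. For every fixed integer $X$ of rank $T$, with probability at least $1-e^{-cn}$ over $\phi$,*

$$e^{-S-\alpha n}\le\frac{p(\phi)}{Q_\Gamma(X^\top\phi)}\le e^{-S+\alpha n}.$$

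*Proof.* By Poisson summation, $\sum_yq(y)=\rho_{1/r}(X\mathbb Z^T)$ and $r^{-n}\rho_r(\mathbb Z^n)=\rho_{1/r}(\mathbb Z^n)$. Both lie in $[1,2]$ by (2). Since $\|\phi\|^2=y^\top\Gamma^{-1}y+\|\Pi\phi\|^2$, the logarithm of the ratio is

$$-S+\tfrac12\big(k-\|\Pi\phi\|^2/\sigma^2\big)+O(1).$$

The entries of $\phi/\sigma$ have variance $1+o(1)$, so (F4) gives the claim. □

A positive surplus means that there are enough keys to cover the ideal ciphertexts. The next theorem shows that they cover them evenly.

**Theorem III.7.** *Let $\delta>0$. With probability at least $1-e^{-cn}$ over $X$, every $\sigma\ge C\sqrt{\ln n}$ with $S\ge\delta n$ satisfies*

$$d_{\rm TV}(P_X,Q_\Gamma)\le\varepsilon.$$

*For these $\sigma$, no estimator recovers $\phi$ from $(X,y)$ with probability above $e^{-cn}$.*

The proof is item 6 of the Appendix. The case $T=1$ quantifies the average-case advantage discussed in [1].

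**Corollary III.7.1.** *Let $K$ be large, $s\le\exp(K^{1/3})$, $2^{N_b}\ge C\ln K$ and $\sigma=2^{N_b/2}$. There is a set $\mathcal G\subset\mathbb Z^K$, of probability at least $1-e^{-cK}$ under i.i.d. $(s,\kappa)$-regular amplitudes, with the following property. Any two equal-energy signals, each supported on $K$ coordinates with amplitude vector in $\mathcal G$, have one-time distinguishability*

$$\theta\le m\big(\exp(-c\,2^{N_b})+e^{-cK}\big)$$

*under an $N_b$-bit key.*

*Proof.* Use Theorem III.7 with $T=1$, $n=K$ and $\delta=1$. On the event of Lemma III.3 we have $\ln\Delta\le2K^{1/3}$, so $S\ge K$. Equal energies give equal ideal laws. The triangle inequality and (3) give $\theta\le2m\varepsilon+4mK\exp(-2^{N_b}/8)$, which has the stated form after adjusting $c$. □

For typical signals, secrecy thus improves doubly exponentially in $N_b$, down to the floor $me^{-cK}$, without re-quantization. For Gaussian amplitudes, a comparable one-time bound also follows from [8].

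### C. Above the unicity distance

**Theorem III.8.** *Let $\delta>0$ and $\sigma\ge C\sqrt{\ln n}$. With probability at least $1-e^{-\sqrt n}$ over $X$, the inequality $S\le-\delta n$ implies both of the following:*

1. *$d_{\rm TV}(P_X,Q_\Gamma)\ge1-e^{-cn}$;*
2. *an attacker who outputs a shortest integer solution of $X^\top\phi'=y$ obtains $\phi$ with probability at least $1-\varepsilon$.*

The proof is item 7 of the Appendix. We now express the threshold in system parameters.

**Corollary III.8.1.** *Let $\tau=T/n$, $\mathcal E=n\mathbb E\xi^2$, and*

$$\sigma_*^2=\frac{(\mathcal E/e)^{\tau/(1-\tau)}}{2\pi e(1-\tau)},\qquad T^*=\frac{n\ln\sigma}{\ln(\sigma\sqrt{\mathcal E})}.$$

*Fix $\delta\in(0,1)$ and let $\sigma\ge C\sqrt{\ln n}$. With probability $1-o(1)$ over $X$:*

1. *the conclusions of Theorem III.7 hold if $\sigma\ge(1+\delta)\sigma_*$, or if $T\le(1-\delta)T^*$;*
2. *the conclusions of Theorem III.8 hold if $\sigma\le(1-\delta)\sigma_*$, or if $T\ge(1+\delta)T^*$.*

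*Proof.* By Lemma III.3, the spectrum of $\Gamma/\mathcal E$ lies in a fixed compact subset of $(0,\infty)$. Hence $S=(1-T/T^*)\,n\ln\sigma+O(n)$. Since $\sigma\to\infty$, the statements about $T^*$ follow.

Along any subsequence on which $\tau$ converges, the empirical spectrum converges in probability to the Marchenko–Pastur law [22]. Its logarithmic mean is $-1-\frac{1-\tau}\tau\ln(1-\tau)$. Substitution in (1) gives $S=k\ln(\sigma/\sigma_*)+o(n)$. If $\tau\to0$, the bounded spectrum alone gives this formula. □

## IV. Discussion

The classical sufficient condition $r\ge\eta_\epsilon(L)$ cannot reach the true threshold. By Corollary III.5.1 it requires $r\ge(1-o(1))\Delta^{1/k}$, whereas the transition is at $r=\Delta^{1/k}/\sqrt e$. This is why Theorem III.7 uses the count (4) at all radii.

The results have four limits.

- Theorem III.7 says that finite precision adds almost nothing to the leakage of the ideal system. That system still discloses noisy inner products between plaintexts, so key reuse is safe only where this is acceptable.
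- The attack solves a closest vector problem, and we do not claim that it is efficient.
- The attack needs exact measurements. Theorem III.7 survives any key-independent noise or re-quantization, by data processing.
- We do not treat $T=n-o(n)$, independent supports of vanishing density, or keys made by rounding real Gaussians. The constants in the error terms are not optimized.

## V. Conclusions

In the regular i.i.d. model, with $T\le(1-\gamma)n$ and $\sigma\ge C\sqrt{\ln n}$, a discrete Gaussian key imitates a real one for essentially as long as its entropy allows. Beyond that point it is determined by the known plaintexts. The two regimes meet at an explicit width, which we locate to within any fixed fraction of a bit of key precision.

## Appendix

### 1) Proof of Lemma III.1

Put $\nu_\infty=\max_a\nu(a)$ and $\bar d(\theta)^2=\sum_a\nu(a)d(a\theta)^2$. Since $g\le1-d^2/(2\kappa)$, the integrand is at most $e^{-N\bar d^2/(2\kappa)}$. The sets $U_x=\{\bar d\le x\}\subset\mathbb R/\mathbb Z$ are closed and contain $0$. Minkowski's inequality gives $U_x+U_{x'}\subset U_{x+x'}$.

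We first bound $|U_{1/13}|$. Choose an integer $l\ge0$ with $s/2<2^l\le s$. Draw two independent samples from $\nu$, and name them $u,u'$ so that the 2-adic valuation of $u$ is at most that of $u'$. Let $j$ be independent and uniform on $\{0,\dots,2^l-1\}$, and set $Y=ju+2^lu'$.

Given $u$, the value of $Y$ determines $(j,u')$. Indeed, $(j-j_1)u=2^l(u_1'-u')$ forces $2^l\mid j-j_1$. Therefore

$$\max_y\Pr[Y=y]\le2\nu_\infty2^{-l}\le4\nu_\infty/s.$$

Moreover $|Y\theta|_*\le d(u\theta)+d(u'\theta)$. On $U_{1/13}$ this gives

$$\mathbb E\cos(2\pi Y\theta)\ge1-8\pi^2\bar d(\theta)^2\ge\tfrac12.$$

By Parseval's identity, $|U_{1/13}|\le16\nu_\infty/s$.

Also $|U_{1/13}|<1$, because $\int\bar d^2\ge1/12$. Applying (F1) to $\lfloor1/(13x)\rfloor$ copies of $U_x$ now gives $|U_x|\le Cx\nu_\infty/s$ for $0<x\le1/13$. Integrating $e^{-N\bar d^2/(2\kappa)}$ over these level sets gives the first term of the lemma. The complement of $U_{1/13}$ gives the second. □

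### 2) Proof of Lemma III.2

Let $V^{(j)}$ be defined like $V_r$, using only $t_1,\dots,t_j$. Then $0<V^{(j)}\le r$. For fixed $t_1,\dots,t_{j-1}$,

$$V^{(j)}=V^{(j-1)}\sum_a\nu(a)g(at_j),\qquad\nu(a)=\frac{\rho_r(a)\prod_{i<j}g(at_i)}{V^{(j-1)}}\le\frac1{V^{(j-1)}}.$$

Apply Lemma III.1 with $N=j+k/2\ge\gamma n/2$:

$$\int_0^1(V^{(j)})^Ndt_j\le(V^{(j-1)})^{N-1}\Big(\frac C{s\sqrt N}+re^{-cN}\Big)\le\frac C{s\sqrt n}(V^{(j-1)})^{N-1}.$$

The last step uses $rs\le e^{2\sqrt n}$. Iterate from $j=T$ down to $j=1$, and use $V^{(0)}\le r$. □

### 3) Proof of Lemma III.3

The norm bound is (F3). For a fixed set $I$ of at least $(1-\gamma/2)n$ rows, (F3) also gives $s_{\min}(X_I)\ge c's\sqrt n$, except with probability $e^{-c'n}$. Choose $c_1\le\min\{c',\gamma/2\}$ so small that at most $e^{c'n/2}$ sets have $|I|\ge(1-c_1)n$. A union bound covers all these sets.

Let $z$ vanish on such a set $I$, and write $\Pi z=z-Xt$. Then $c_1s\sqrt n\,\|t\|\le\|X_It\|\le\|\Pi z\|$. Hence $\|z\|\le(1+C_1/c_1)\|\Pi z\|$. □

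### 4) Proof of Lemma III.4

*Step 1: the structure of $t$.* Constants $B_1,B_2,B$ in this step depend only on $\beta,\kappa$. The function $D(t)=(\sum_jd(t_j)^2)^{1/2}$ is even and subadditive. Suppose $r\ge2$ and $V_r(t)\ge\beta r$.

For $B_1$ large, the terms of $V_r(t)$ with $a>B_1r$ or $D(at)>B_1$ sum to at most $\beta r/2$. Thus the symmetric set

$$W=\{a\in\mathbb Z:|a|\le B_1r,\ D(at)\le B_1\}$$

has at least $\beta r/2$ positive elements. Let $a_*=\max W\ge\beta r/2$.

The image of $W$ in $\mathbb Z/a_*\mathbb Z$ has density at least $\beta'=\beta/(2B_1)$. It generates a subgroup $b\mathbb Z/a_*\mathbb Z$ with $1\le b\le1/\beta'$. The corresponding Cayley graph has diameter at most $3/\beta'$, because the translates of $W$ by every third vertex of a geodesic are disjoint.

Consequently, for $1\le a\le r$, the integer $ab$ is a sum of at most $3/\beta'$ elements of $W$ and a multiple $ja_*$, where $|j|\le3/\beta'+2b/\beta$. Subadditivity gives $D(abt)\le B_2$ for all such $a$.

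For integers $R\ge2$ we have, with an absolute constant $c$,

$$\frac1R\sum_{a=1}^Rd(a\theta)^2\ge c\min\{1,s^2R^2|\theta|_*^2\}.$$

If $R|\theta|_*<1$, this follows from the terms with $R/4\le a\le R/2$. Otherwise it follows from $|\sum_{a\le R}\cos2\pi a\theta|\le R/2$ and $d(x)^2\ge(1-\cos2\pi x)/(2\pi^2)$.

Take $R=\lfloor r\rfloor$ and $\theta=bt_j$, and sum over $j$. For a suitable $B\ge1/\beta'$ we get $\sum_j\min\{1,s^2r^2|bt_j|_*^2\}\le B$. Hence

$$bt=u+\omega+\omega',\qquad u\in\mathbb Z^T,\quad\omega\in\Omega,\quad\|\omega'\|\le\frac{\sqrt B}{sr}, \tag{6}$$

where $\Omega$ is the set of vectors in $[-\frac12,\frac12]^T$ with at most $B$ nonzero entries.

*Step 2: two properties of $X$.* With probability at least $1-e^{-cn}$, the conclusions of Lemma III.3 hold together with (a) and (b) below.

**(a)** There is a constant $c_3\in(0,c_1]$ such that, for all $2\le b\le B$ and $u\in\mathbb Z^T\setminus b\mathbb Z^T$, more than $c_3n$ entries of $Xu$ are not divisible by $b$.

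After dividing by $\gcd(b,u)$ and passing to a prime factor, we may assume that $b$ is prime. Suppose $u$ has $l\ge1$ nonzero residues. Fourier inversion modulo $b$ shows that a given entry of $Xu$ is divisible by $b$ with probability at most

$$\pi_l=b^{-1}+(1-b^{-1})e^{-l/(\kappa b^2)}.$$

So $u$ violates (a) with probability at most $\binom n{\lfloor c_3n\rfloor}\pi_l^{(1-c_3)n}$.

For $l$ above a constant, $\pi_l\le b^{-(1-\gamma/2)}$, and there are at most $b^{(1-\gamma)n}$ residue vectors. For the remaining $l$, we have $\pi_l\le1-c$ and polynomially many residue vectors. A union bound proves (a) when $c_3$ is small.

**(b)** Put $\zeta=\sqrt{c_3}/(2C_1)$. There is a constant $c_4>0$ such that $\operatorname{dist}(X\omega,\mathbb Z^n)\ge c_4\sqrt n$ for all $\omega\in\Omega$ with $s\|\omega\|\ge\zeta$.

Such an $\omega$ has $D(\omega)\ge\zeta$. Regularity then gives $\mathbb E|(X\omega)_i|_*^2\ge(1-e^{-\zeta^2/\kappa})/(2\pi^2)$. By Hoeffding's inequality, the distance is at least $2c_4\sqrt n$ except with probability $e^{-cn}$. The set of these $\omega$ has a net of mesh $c_4/(C_1s)$ and size $(Cns)^{CB}=e^{o(n)}$. A union bound and $\|X\|\le C_1s\sqrt n$ prove (b).

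*Step 3: conclusion.* Let $z,t$ be as in the lemma. With $b,u$ from (6), put $z'=bz-Xu\in\mathbb Z^n$. Then

$$\|z'-X\omega\|\le(B+C_1\sqrt B)\sqrt n/r.$$

For $r_0$ large, (b) forces $s\|\omega\|<\zeta$, and then $\|z'\|\le\sqrt{c_3n}$. So $z'$ has at most $c_3n$ nonzero entries. Since $Xu\equiv-z'\pmod b$, property (a) gives $u\in b\mathbb Z^T$. Therefore $z-X(u/b)=z'/b$ is a sparse representative of the class of $z$. □

### 5) Proof of Theorem III.5

Assume $\delta\le1$ and put $\alpha=\delta/6$. We work on the events of Lemmas III.3 and III.4, with $\beta$ chosen below. Let $\mathcal N(R)$ count the nonsparse classes $[z]$ with $\|\Pi z\|\le R$. Put $R_r=\sqrt{k/(2\pi)}/r$. By Stirling's formula, $(\sqrt e/r)^k\le C\sqrt k\,v_kR_r^k$.

*Step 1: one radius.* Let $r_0\le r\le e^{\sqrt n}$. A class counted by $\mathcal N(R_r)$ satisfies

$$\int_{\mathbb R^T}\rho_{1/r}(z-Xt)\,dt=\frac{\rho_{1/r}(\Pi z)}{r^T\Delta}\ge\frac{e^{-k/2}}{r^T\Delta}.$$

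By Markov's inequality, at least half of this integral comes from points with

$$\|z-Xt\|^2\le\frac{k+2T}{2\pi r^2}\le\frac n{r^2}.$$

By Lemma III.4, all these points have $V_r(t)<\beta r$. Summing over classes and using the periodicity of $V_r$, we obtain

$$\mathcal N(R_r)\le2e^{k/2}r^T\Delta J_r,\qquad J_r:=\int_{[0,1)^T\cap\{V_r<\beta r\}}\rho_{1/r}(\mathbb Z^n-Xt)\,dt.$$

We bound the unconditional mean of $J_r$. Poisson summation gives $\rho_{1/r}(\mathbb Z-x)=r^{-1}\sum_{a\in\mathbb Z}\rho_r(a)\mathrm e(ax)$. By independence and regularity,

$$\mathbb E\rho_{1/r}(\mathbb Z^n-Xt)\le r^{-n}(1+2V_r(t))^n.$$

Where $V_r\le\alpha$, we have $(1+2V_r)^n\le e^{2\alpha n}$. Where $\alpha<V_r<\beta r$, we have

$$(1+2V_r)^n\le(3/\alpha)^n(\beta r)^{k/2}V_r^{T+k/2}.$$

Lemma III.2 therefore gives

$$\mathbb EJ_r\le r^{-n}\Big[e^{2\alpha n}+(3/\alpha)^n\beta^{k/2}r^k\Big(\frac C{s\sqrt n}\Big)^T\Big].$$

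Except with probability $e^{-\alpha n}$, we have $J_r\le e^{\alpha n}\mathbb EJ_r$. Since $\Delta\le(C_1s\sqrt n)^T$, it follows that

$$\mathcal N(R_r)\le2e^{3\alpha n}\Delta(\sqrt e/r)^k+(C/\alpha)^n\beta^{k/2}.$$

Here $C$ does not depend on $\beta$. As $k\ge\gamma n$, we can fix a constant $\beta$ that makes the last term at most $1/2$. Because $\mathcal N(R_r)$ is an integer,

$$\mathcal N(R_r)\le4e^{3\alpha n}\Delta(\sqrt e/r)^k. \tag{7}$$

*Step 2: all small radii.* Take a union bound for (7) over the values $r=r_0e^{j/n}\le e^{\sqrt n}$, $j=0,1,\dots$. At the largest of them the right side is below one, since $\ln\Delta\le2n^{4/3}$. Monotonicity of $\mathcal N$ then gives

$$\mathcal N(R)\le e^{5\alpha n}\Delta v_kR^k\qquad(0\le R\le R_{r_0}). \tag{8}$$

In particular, no nonsparse class projects to zero. By Lemma III.3, no nonzero sparse class does either. Thus $\Pi$ identifies $\mathbb Z^n/X\mathbb Z^T$ with $L^*$, and $\mathcal N(R)$ is the count in (4).

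The lattice $X\mathbb Z^T$ is therefore primitive. This gives $X^\top\mathbb Z^n=\mathbb Z^T$ and $\det L=\Delta$. Lemma III.3 also gives the first bound in (5).

*Step 3: large radii.* Choose a constant $r_1\ge\sqrt{2\pi}\,r_0$ with $\rho_{1/(c_2r_1)}(\mathbb Z)\le e^\alpha$. By (F2), at least half of $\rho_{1/r_1}(L^*)$ lies within radius $R_{r_0}$. Integrating (8) gives

$$\rho_{1/r_1}(L^*)\le2\big(e^{\alpha n}+e^{5\alpha n}\Delta r_1^{-k}\big)\le4e^{5\alpha n}\Delta_+r_1^{-k}.$$

The function $r^k\rho_{1/r}(L^*)=\Delta\rho_r(L)$ increases with $r$. So for $r\le r_1$,

$$\mathcal N(R_r)\le e^{k/2}\rho_{1/r}(L^*)\le4e^{5\alpha n}\Delta_+(\sqrt e/r)^k.$$

Together with (8), this proves (4). Integrating (4) against $-d(e^{-\pi r^2R^2})$ gives the second bound in (5). □

### 6) Proof of Theorem III.7

Apply Theorem III.5 with $\delta/4$, and put $\Lambda=e^{\delta n/4}\Delta_+$. Since $S\ge\delta n$ and $r\to\infty$, we have $\Delta_+\le e^{-\delta n}(r\sqrt e)^k$.

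*Step 1: reduction to a periodic function.* Let $f_r=r^{-k}\rho_r$, a probability density on $H$, and let $F(u)=\Delta\sum_{v\in L}f_r(u+v)$. For each $y\in\mathbb Z^T$ choose $\phi_y\in\mathbb Z^n$ with $X^\top\phi_y=y$, and put $u_y=\Pi\phi_y$. With $Z=\rho_{1/r}(\mathbb Z^n)$,

$$P_X(y)=q(y)F(u_y)/Z.$$

Since $\sum_yq(y)\ge1$, we have $Q_\Gamma\le q$. Hence

$$d_{\rm TV}(P_X,Q_\Gamma)=\sum_y(Q_\Gamma(y)-P_X(y))_+\le Z-1+\sum_yQ_\Gamma(y)(1-F(u_y))_+. \tag{9}$$

Only a lower bound on $F$ is needed.

*Step 2: truncation.* Put

$$r'=re^{-\delta/4},\qquad r''=\sqrt{r^2-r'^2},\qquad\lambda=e^{\delta n/4}(r'\sqrt e)^{-k},\qquad h=\min\{f_{r'},\lambda\}.$$

Then $r''\ge cr$ and $\Lambda\lambda\le e^{-\delta n/4}$. Also

$$1-\int h\le\Pr[\chi_k^2<k-\delta n/2]\le e^{-cn}.$$

We have $f_r=f_{r'}*f_{r''}\ge h*f_{r''}$. Poisson summation gives

$$F(u)\ge\sum_{w\in L^*}\hat h(w)\rho_{1/r''}(w)\,\mathrm e(\langle w,u\rangle).$$

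The term $w=0$ is at least $1-e^{-cn}$. Since $|\hat h|\le1$, bounds (5) and (2) show that the terms in $\mathcal A\setminus\{0\}$ have total modulus at most $e^{-cr^2}$. Let $F_{\mathcal B}$ be the sum over $\mathcal B$. By (9) and Cauchy–Schwarz,

$$d_{\rm TV}(P_X,Q_\Gamma)\le2e^{-cr^2}+e^{-cn}+\Big(\sum_yq(y)|F_{\mathcal B}(u_y)|^2\Big)^{1/2}. \tag{10}$$

*Step 3: near-orthogonality.* For $w=z-Xt\in L^*$ we have $\langle w,u_y\rangle\equiv-\langle t,y\rangle\pmod1$. Poisson summation in $y$ gives

$$M(w):=\sum_yq(y)\,\mathrm e(\langle w,u_y\rangle)=\sum_{z'\in\mathbb Z^n:\,\Pi z'=w}\rho_{1/r}(z'-w)\ge0.$$

Expand the square in (10), and use

$$\rho_{1/r''}(w)\rho_{1/r''}(w')\le e^{-\pi r''^2\|w-w'\|^2/2},\qquad2|\hat h(w)\hat h(w')|\le|\hat h(w)|^2+|\hat h(w')|^2.$$

This yields

$$\sum_yq(y)|F_{\mathcal B}(u_y)|^2\le\sum_{w\in\mathcal B}|\hat h(w)|^2\cdot\sum_{w\in L^*}e^{-\pi r''^2\|w\|^2/2}M(w).$$

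By Pythagoras and (2), the last factor is at most $\sum_{z\in\mathbb Z^n}e^{-\pi r''^2\|z\|^2/2}\le2$.

*Step 4: from the lattice sum to an integral.* The transform of $h$ is real, smooth and radial, say $\hat h(w)=\psi(\|w\|)$, and it vanishes at infinity. Thus $\psi(x)^2\le\int_x^\infty2|\psi\psi'|$. By (4) and polar coordinates,

$$\sum_{w\in\mathcal B}|\hat h(w)|^2\le2\Lambda\int_0^\infty v_kR^k|\psi\psi'|\,dR=\frac{2\Lambda}k\int_H|\hat h(w)|\,|w\cdot\nabla\hat h(w)|\,dw.$$

By Cauchy–Schwarz and Plancherel, this is at most $\frac{2\Lambda}k\|h\|_2\|\operatorname{div}(uh)\|_2$.

The function $h$ is Lipschitz and satisfies $h^2\le\lambda f_{r'}$. Almost everywhere, $|\operatorname{div}(uh)|\le(k+2\pi\|u\|^2/r'^2)h$. Hence

$$\|h\|_2^2\le\lambda,\qquad\|\operatorname{div}(uh)\|_2^2\le\lambda\,\mathbb E(k+\chi_k^2)^2\le9k^2\lambda.$$

The lattice sum is therefore at most $6\Lambda\lambda\le6e^{-\delta n/4}$. Substituting in (10) and adjusting $c$ proves the total variation bound.

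*Step 5: estimators.* By Lemma III.6, we have $p(\phi)\le e^{-\delta n/2}Q_\Gamma(y)$ except with probability $e^{-cn}$. It suffices to consider deterministic estimators, which name one key for each $y$. Their success probability is at most $e^{-cn}+e^{-\delta n/2}\sum_yQ_\Gamma(y)$. □

### 7) Proof of Theorem III.8

For part 1, note that $P_X(X^\top\phi)\ge p(\phi)$. By Lemma III.6, the set $\{y:P_X(y)\ge e^{\delta n/2}Q_\Gamma(y)\}$ has $P_X$-probability at least $1-e^{-cn}$. Its $Q_\Gamma$-probability is at most $e^{-\delta n/2}$.

For part 2, we apply Theorem III.7 just before the surplus runs out. This gives a short list of keys, which the remaining plaintexts reduce to one.

*Step 1: where to stop.* On the event of Lemma III.3, $S<0$ implies $r\sqrt e\le(C_1s\sqrt n)^{1/\gamma}$. We may therefore assume this bound on $r$.

Let $X_j$ consist of the first $j$ columns, and let $S_j$ be its surplus. Then $S_0=n\ln(r\sqrt e)\ge2n$. On the same event,

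$$S_j-S_{j+1}\le\ln(r\sqrt e\,\|X\|)\le\ell:=C_2\ln(sn),$$

where $C_2$ depends only on $\kappa,\gamma$. Note that $\ell=O(n^{1/3})$.

Put $\alpha=\min\{1/2,\delta/(30C_2)\}$ and $j_*=\lceil\delta n/\ell\rceil$. If $S_T\le-\delta n$, the first $j$ with $S_j\le2\alpha n$ satisfies

$$\alpha n\le S_j\le2\alpha n,\qquad n/\ell\le j\le T-j_*. \tag{11}$$

In particular we may assume $T\ge j_1:=\lceil n/\ell\rceil$.

*Step 2: competing keys differ in many entries.* Put $l=\lfloor\sqrt n\rfloor$. Every atom of $\xi$ has mass at most $\int_0^1g\le1-c$. A point in a fixed subspace of dimension at most $l$ is determined by at most $l$ suitable coordinates. So a row of $X_{j_1}$ lies in such a subspace with probability at most $(1-c)^{j_1-l}$.

Since $j_1\ge cn^{2/3}$, every $l$ rows of $X_{j_1}$ are linearly independent, except with probability $l\,n^l(1-c)^{j_1-l}\le e^{-2\sqrt n}$. In that case, for all $j\ge j_1$, every nonzero vector in $\ker X_j^\top$ has more than $l$ nonzero entries.

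Let $v$ be a fixed integer vector with that many nonzero entries, and let $x$ be a fresh column. Fourier inversion and Hölder's inequality give

$$\Pr[\langle x,v\rangle=0]\le\int_0^1g(\theta)^l\,d\theta\le\frac C{s\sqrt l}+e^{-l/\kappa}\le(sn)^{-1/5}.$$

So $v$ is orthogonal to $j_*$ fresh columns with probability at most $e^{-6\alpha n}$.

*Step 3: the list.* Fix $j$. Condition on any $X_j$ that satisfies (11), the support property of Step 2, and the conclusion of Theorem III.7 with parameter $\alpha$. Write $P_j,Q_j$ for its actual and ideal laws, and $y_j=X_j^\top\phi$. Define

$$\mathcal L=\{\phi'\in\mathbb Z^n:X_j^\top\phi'=y_j,\ p(\phi')\ge e^{-4\alpha n}P_j(y_j)\}.$$

This list has at most $e^{4\alpha n}$ members.

By Lemma III.6, $p(\phi)\ge e^{-3\alpha n}Q_j(y_j)$ except with probability $e^{-cn}$. The total variation bound gives $P_j(y_j)\le2Q_j(y_j)$ except with probability $2\varepsilon$. Outside these two events, $\phi\in\mathcal L$.

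The next $j_*$ columns are independent of $(\phi,\mathcal L)$. By Step 2, some other member of $\mathcal L$ agrees with $\phi$ on all of them with probability at most $e^{-2\alpha n}$. By Markov's inequality, outside a set of columns of probability $e^{-\alpha n}$, the conditional probability of this event over $\phi$ is at most $e^{-\alpha n}$.

*Step 4: conclusion.* Take a union bound over $j\le T$, both for Theorem III.7 and for Step 3. Together with Steps 1 and 2, the exceptional matrices have probability at most $e^{-\sqrt n}$.

For every other $X$ with $S\le-\delta n$, filtering the list recovers $\phi$ with error at most $2\varepsilon+e^{-cn}+e^{-\alpha n}$. A shortest solution maximizes the posterior probability, so it does at least as well. Adjusting $c$ completes the proof. □
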